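# The Exact Number of Derivatives Needed by the Majorant Principle for a Family of Higher-Order Methods in a Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** By Kantorovich's majorant principle, Newton's method converges whenever the operator is dominated, up to its second derivative, by a scalar function that has a zero. We ask how many derivatives must be dominated for the same conclusion to hold, over all Banach spaces and all majorants, for the one-parameter multistep family of Xiao and Yin. The answer does not depend on the number of steps. Two derivatives suffice for no value of the parameter $\alpha$, three suffice exactly when $0<\alpha\le 1/2$, and any fixed number $p\ge4$ suffices exactly when $0<\alpha\le 2/3$. This follows from a necessary and sufficient criterion, in terms of a Peano kernel, for a larger class of quadrature-based methods. When the criterion fails, we construct an operator in dimension at most four that satisfies the hypotheses and sends the method into an attracting two-cycle. For every $p\ge3$, the class contains a method that evaluates only the operator and its first derivative but needs exactly $p$ derivatives in this sense. The method based on the $n$-point Gauss rule needs $2n+1$.

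**Keywords:** higher-order method; semilocal convergence; majorant principle; Peano kernel; Banach space

**MSC:** 65J15; 47J25; 41A55

## 1. Introduction

Let $\mathbb M_1,\mathbb M_2$ be real Banach spaces and let $\Delta:D\subseteq\mathbb M_1\to\mathbb M_2$. The classical method for the equation

$$\Delta(x)=0 \tag{1}$$

is Newton's method, $x_{\sigma+1}=x_\sigma+d_\sigma$, where $J_\sigma=\Delta'(x_\sigma)$ and $d_\sigma=-J_\sigma^{-1}\Delta(x_\sigma)$. Behl, Argyros and Alharbi [1] studied the following higher-order family of Xiao and Yin [2]:

$$
\begin{aligned}
z_\sigma^{(1)}&=x_\sigma-A_\sigma^{-1}\Delta(x_\sigma),\qquad B_\sigma=2A_\sigma^{-1}-J_\sigma^{-1},\\
z_\sigma^{(i+1)}&=z_\sigma^{(i)}-B_\sigma\Delta(z_\sigma^{(i)}),\quad i=1,\dots,k,\qquad x_{\sigma+1}=z_\sigma^{(k+1)},
\end{aligned}\tag{2}
$$

where $\alpha\ne0$ and

$$A_\sigma=J_\sigma+\frac{\Delta'(x_\sigma+\alpha d_\sigma)-J_\sigma}{2\alpha}. \tag{3}$$

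We allow $k=0$. Then $\alpha=1/2$ gives the midpoint method, and $\alpha=1$ gives the method of Weerakoon and Fernando [3].

We also consider averages of the operators (3). Fix distinct nonzero real nodes $\alpha_1,\dots,\alpha_\nu$ and weights $\lambda_l>0$ with sum $1$, and put

$$Q[f]=f(0)+\sum_{l=1}^{\nu}\lambda_l\frac{f(\alpha_l)-f(0)}{2\alpha_l},\qquad A_\sigma=Q[\Delta'(x_\sigma+\theta d_\sigma)]. \tag{4}$$

Functionals such as $Q$ always act on the variable $\theta$. Every quadrature rule with nodes in $[0,1]$ and positive weights that is exact for linear functions on $[0,1]$ has this form. For $k=0$, methods built on such rules go back to Frontini and Sormani [4]. From now on, method (2) is understood with $A_\sigma$ given by (4).

### 1.1. Motivation

- $(L_1)$ A main aim of [1] is to dispense with $\Delta''$, $\Delta'''$ and $\Delta^{(4)}$, which the method never evaluates. It is natural to ask what is lost when each of them is given up.
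- $(L_2)$ Newton's method converges as soon as a scalar majorant of order two has a zero [5–7], and so does the two-step Newton method [8]. Halley's method has a theorem of this type with one more derivative [9]. For members of (2) with $k=0$, sufficient semilocal conditions are given in [10–12]. We know of no result showing that a derivative beyond the second is *necessary* in a majorant theorem for such methods.
- $(L_3)$ The semilocal theorem of [1] does not settle the matter. In formula (24) of [1], as printed, the increments $a_\sigma^{(1)}-a_\sigma^{(0)}$ never decrease. That majorizing sequence can therefore converge only if its first increment is zero.

### 1.2. Novelty

- $(L_1)'$ For the family (3) and every $k\ge0$, the majorant principle of order $p$, defined in Section 2, holds for no $\alpha$ if $p=2$. It holds exactly for $0<\alpha\le1/2$ if $p=3$, and exactly for $0<\alpha\le2/3$ if $p\ge4$. Thus $\Delta'''$ and $\Delta^{(4)}$ each enlarge the range, and no later derivative does. (See Example 1.)
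- $(L_2)'$ For every rule (4) and every $p\ge2$, we give a necessary and sufficient condition for the principle. Each $p\ge3$ is the least admissible order for some rule. (See Theorems 1 and 2 and Example 2.)
- $(L_3)'$ Under this condition, the method applied to the majorant produces a convergent majorizing sequence, and the resulting error bounds are attained. (See Theorem 1 and Remark 2.)

Section 2 proves sufficiency. Section 3 proves necessity, which is the main part of the work. Section 4 gives examples, and Section 5 concludes.

## 2. Semilocal Analysis

Open and closed balls are denoted by $S(x,r)$ and $S[x,r]$. Fix integers $k\ge0$ and $p\ge2$. We use the following conditions.

- $(E_1)$ The function $h\in C^p[0,\rho)$, $0<\rho\le\infty$, satisfies $h(0)>0$ and $h'(0)=-1$. Its derivative $h^{(p)}$ is nondecreasing, and $h$ has a smallest zero $t^*\in(0,\rho)$.
- $(E_2)$ The operator $\Delta$ is of class $C^p$ on $S(x_0,\rho)\subseteq D$, the inverse $\Gamma=\Delta'(x_0)^{-1}$ exists, and
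$$\|\Gamma\Delta(x_0)\|\le h(0),\qquad \|\Gamma\Delta^{(i)}(x_0)\|\le h^{(i)}(0)\quad(2\le i<p).$$
- $(E_3)$ $\|\Gamma\Delta^{(p)}(x)\|\le h^{(p)}(\|x-x_0\|)$ for $x\in S(x_0,\rho)$.

Method (2) **obeys the majorant principle of order $p$** if it is well defined and converges from $x_0$ to a solution of (1) for all spaces, operators and majorants satisfying $(E_1)$–$(E_3)$. An iteration that lands on a solution is continued as a constant sequence.

Define

$$R[f]=\int_0^1f\,d\theta-Q[f],\qquad \tilde R[f]=f(0)+f(1)-2Q[f],\qquad K_p(\zeta)=R\big[(\theta-\zeta)_+^{p-2}\big],$$

where $(\theta-\zeta)_+^0$ is the indicator of $\theta>\zeta$. Both $R$ and $\tilde R$ vanish on affine functions. Up to a constant, $K_p$ is the kernel in Peano's classical representation of a quadrature error [13]. Our condition on the method is:

- $(K_p)$ All $\alpha_l$ are positive, $R[\theta^i]\ge0$ for $2\le i\le p-2$, and $K_p\ge0$ on $[0,1]$.

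**Remark 1.**

(i) By integration along rays from $x_0$, conditions $(E_1)$–$(E_3)$ for $p+1$ imply those for $p$, with the same $h$. Hence the principle of order $p$ implies the principle of every higher order.

(ii) Condition $(K_p)$ forces $\alpha_l<1$, since a node $\alpha_l\ge1$ makes $K_p$ negative just to the left of $1$. It follows that $K_p>0$ there, and so

$$R[\theta^{p-1}]=(p-1)\int_0^1K_p(\zeta)\,d\zeta>0. \tag{5}$$

In particular, $(K_2)$ never holds.

**Theorem 1.** *Suppose that $(K_p)$ and $(E_1)$–$(E_3)$ hold. Then method (2), applied to $h$ from $t_0=0$, produces a nondecreasing sequence $t_\sigma\to t^*$. Applied to $\Delta$ from $x_0$, it is well defined, stays in $S[x_0,t^*]$, and converges to a solution $\xi^*$ of (1), with*

$$\|x_{\sigma+1}-x_\sigma\|\le t_{\sigma+1}-t_\sigma,\qquad \|\xi^*-x_\sigma\|\le t^*-t_\sigma. \tag{6}$$

**Proof.** By Remark 1, $p\ge3$ and $0<\alpha_l<1$. Replace $\Delta$ by $\Gamma\Delta$, which does not change the iterates. Put $T(x)=x-\Delta(x)$ and $\varphi(t)=t+h(t)$, so that $T'(x_0)=0$ and $\varphi'(0)=0$. If $\|x-x_0\|\le t$, $\|x'-x\|\le t'-t$ and $t'<\rho$, integration gives

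$$\|T^{(i)}(x)\|\le\varphi^{(i)}(t)\quad(1\le i\le p),\qquad \|T'(x')-T'(x)\|\le\varphi'(t')-\varphi'(t). \tag{7}$$

In particular, $h$ is convex and $h'<0$ on $[0,t^*)$.

We prove by induction that $x=x_\sigma$ and $t=t_\sigma$ satisfy

$$\|x-x_0\|\le t\le t^*,\qquad\|\Delta(x)\|\le h(t). \tag{8}$$

This is true for $\sigma=0$. If $t=t^*$, both sequences are constant from then on, so assume $t<t^*$. Drop the index $\sigma$, and set $j=-h'(t)$ and $\delta=h(t)/j$. The Banach lemma and convexity give $\|J^{-1}\|\le1/j$, $\|d\|\le\delta$ and $t+\delta\le t^*$.

*The linear operators.* Let

$$U(\theta)=T'(x+\theta d),\quad f(\theta)=\varphi'(t+\theta\delta),\quad P=Q[U]-U(0),\quad\pi=Q[f]-f(0).$$

By (7), $\|P\|\le\pi$, and $\|U^{(i)}\|\le f^{(i)}$ on $[0,1]$ for $0\le i\le p-1$. Taylor's formula yields

$$
\begin{aligned}
R[U]&=\sum_{i=2}^{p-2}\frac{R[\theta^i]}{i!}U^{(i)}(0)+\int_0^1\frac{K_p(\zeta)}{(p-2)!}U^{(p-1)}(\zeta)\,d\zeta,\\
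\tilde R[U]&=\int_0^1\Big(1-\zeta-\sum_l\lambda_l(1-\zeta/\alpha_l)_+\Big)U''(\zeta)\,d\zeta .
\end{aligned}
$$

All coefficients and kernels here are nonnegative, and the same formulas hold for $f$. Hence

$$\|R[U]\|\le R[f],\qquad\|\tilde R[U]\|\le\tilde R[f]. \tag{9}$$

In particular,

$$j-2\pi=-h'(t+\delta)+\tilde R[f]\ge-h'(t+\delta)\ge0. \tag{10}$$

Thus $a=j-\pi$ is positive. Put $b=2/a-1/j$. Since $A=J-P$, the operator $A$ is invertible with $\|A^{-1}\|\le1/a$. From $A^{-1}-J^{-1}=A^{-1}PJ^{-1}$ we obtain

$$B=A^{-1}+A^{-1}PJ^{-1},\qquad (J-2P)B=I-2PA^{-1}PJ^{-1}. \tag{11}$$

The scalar versions are $b=1/a+\pi/(aj)$ and $(j-2\pi)b=1-2\pi^2/(aj)$. Therefore $\|B\|\le b$.

*The first substep.* The operator step is $s=d+A^{-1}Pd$, and the scalar step is $\omega=h(t)/a=\delta+\pi\delta/a$. Thus $\|s-d\|\le\omega-\delta$. Also $t+\omega\le t^*$, because

$$\frac{h(t)}{t^*-t}=1-\int_0^1\varphi'(t+\theta(t^*-t))\,d\theta\le1-\int_0^1f\,d\theta\le1-Q[f]=a.$$

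Since $\Delta(x)=-As$,

$$\Delta(x+s)=-\Big(\int_0^1\big[T'(x+\theta s)-T'(x+\theta d)\big]d\theta+R[U]\Big)s.$$

The same identity holds for $-h$. By (7) and (9), $\|\Delta(x+s)\|\le h(t+\omega)$.

*The correctors.* Suppose that an inner iterate $z$ and its scalar counterpart $\tau$ satisfy

$$\|z-x-d\|\le\tau-t-\delta,\qquad\tau\le t^*,\qquad\|\Delta(z)\|\le h(\tau). \tag{12}$$

We have just proved this for $z=z^{(1)}$. Let $z'=z-B\Delta(z)$ and $\tau'=\tau+bh(\tau)$, so that $\|z'-z\|\le\tau'-\tau$. Convexity and (10) give

$$bh(\tau)\le-bh'(\tau)(t^*-\tau)\le b(j-2\pi)(t^*-\tau)\le t^*-\tau,$$

and hence $\tau'\le t^*$. Put $M=\int_0^1T'(z+\theta(z'-z))\,d\theta$. Then $I-M=J-2P-(M-U(1)+\tilde R[U])$, and (11) gives

$$\Delta(z')=\Big(2PA^{-1}PJ^{-1}+\big(M-U(1)+\tilde R[U]\big)B\Big)\Delta(z).$$

By (7), (9) and (12), every term is bounded in norm by its counterpart in the same identity for $-h$. Thus $\|\Delta(z')\|\le h(\tau')$, and (12) holds for $(z',\tau')$.

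After $k$ correctors, (12) gives the first bound in (6), and it gives (8) for $\sigma+1$. Since $h(t_\sigma)\le\delta\le t_{\sigma+1}-t_\sigma$, the limit of $t_\sigma$ is $t^*$. Hence $\{x_\sigma\}$ is a Cauchy sequence. Its limit solves (1) by (8) and satisfies (6). $\square$

**Remark 2.** Both bounds in (6) are equalities for $x_0=0$ and $\Delta=h$, with $h$ continued to $t<0$ by its Taylor polynomial of degree $p$ at $0$.

## 3. Necessity Analysis

When $(K_p)$ fails, convergence itself can fail, however slight the violation.

**Theorem 2.** *Let $k\ge0$ and $p\ge2$, and suppose that $(K_p)$ fails. Then there are a normed space of dimension at most four, an operator $\Delta$ on it, a point $x_0$ and a majorant $h$ with the following properties. Conditions $(E_1)$–$(E_3)$ hold with $\rho=\infty$. From every point in a neighborhood of $x_0$, method (2) reaches the same cycle of period two after finitely many iterations.*

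*Consequently, method (2) obeys the majorant principle of order $p$ if and only if $(K_p)$ holds.*

The first lemma reduces the problem to moving one iterate out of the Kantorovich ball.

**Lemma 1.** *Let $\mathbb M_1=\mathbb M_2$ be finite-dimensional, and let $(E_1)$–$(E_3)$ hold with $\rho=\infty$. Suppose that all $J_\sigma,A_\sigma,B_\sigma$ are invertible and that some $z_\sigma^{(i)}$ lies outside $S[x_0,t^*]$. Then $\Delta$ and $h$ can be modified to have the properties in Theorem 2.*

**Proof.** Let $z=z_\sigma^{(i)}$ be the first such point in the order of computation. So far, values of $\Delta$ have been used only in the ball, and values of $\Delta'$ only at finitely many points. All changes below are made with smooth cutoffs of small compact support outside the ball, and they preserve the data already used.

If $i\le k$, add to $\Delta$ a function that is constant near $z$. Since $B_\sigma$ is invertible, the constant can be chosen to move $z_\sigma^{(i+1)}$ to an unused point outside the ball. Repeating this, we make $c_0=x_{\sigma+1}$ an unused point outside the ball, and we put $G=I$. If $i=k+1$, put $c_0=z$ and $G=\Delta'(z)$.

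Choose $c_1,\dots,c_{2k+1}$ very close to $c_0$, with all $2k+2$ points distinct, and read indices modulo $2k+2$. Modify $\Delta$ so that

$$\Delta(x)=G(x-c_{i+1})\ \text{ near each } c_i,\qquad \Delta'(x)=G\ \text{ near each } c_i+\alpha_l(c_{i+1}-c_i).$$

These requirements are compatible even if some of the points coincide. An iteration started near $c_i$ has $J=A=G$ and $B=G^{-1}$, so it passes through $c_{i+1},\dots,c_{i+k+1}$. Thus a neighborhood of $c_0$ is mapped to $c_{k+1}$, and a neighborhood of $c_{k+1}$ is mapped to $c_0$. By continuity, all starting points near $x_0$ reach this cycle.

Finally, add $C(t-t^*)_+^{p+1}$ to $h$. For large $C$ this restores $(E_3)$, and $t^*$ is unchanged. $\square$

Our examples are built from the scalar equations $y=\eta'+y^q$, where $q\ge2$ is an integer and $\eta'\sim\eta\to0^+$. Such an equation has a root $y^*\sim\eta$. We call $y^*-y$ the error of $y$, and we keep the notation $j,\delta,f,\pi,a,b$ of Section 2, with $\varphi(y)=\eta'+y^q$.

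If the error $e$ satisfies $|e|\le2\eta$, then all evaluation points are $O(\eta)$, where $\varphi'=o(1)$. Hence, uniformly in $e$,

$$j,a,b=1+o(1),\qquad\delta=(1+o(1))e,\qquad\text{each substep multiplies the error by }o(1). \tag{13}$$

After $y$ is scaled by $y^*$, the equation becomes $y=1+\mu(y^q-1)$ with $\mu=(y^*)^{q-1}$.

**Lemma 2.** *Suppose that $R[\theta^i]\ge0$ for all $i$. Let one iteration of (2) for $y=1+\mu(y^q-1)$ take the error $e>0$ to $e^+$. There is a nonzero polynomial $\Pi(\mu,e)$, divisible by $e^3$ and with nonnegative coefficients, such that $e^+\sim\Pi(\mu,e)$ as $\mu,e\to0^+$.*

**Proof.** Let $\varphi(y)=1+\mu(y^q-1)$, $t=1-e$, $c=\binom q2$ and $c_i=q\binom{q-1}{i}$. Since $\varphi''\sim2c\mu$ near $1$, we have $e-\delta\sim c\mu e^2$ and $\pi\sim c\mu e$. The error after the first substep is

$$\frac ea\Big(\int_0^1[\varphi'(t+\theta e)-\varphi'(t+\theta\delta)]\,d\theta+R[f]\Big)\sim e\Big(c^2\mu^2e^2+\mu\sum_{i=2}^{q-1}c_iR[\theta^i]e^i\Big).$$

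There is no cancellation, since all terms are nonnegative. This error is positive and $o(e-\delta)$.

Consider a corrector at a point $\tau$ with $0<1-\tau=o(e-\delta)$, and let $M$ be the mean of $\varphi'$ on $[\tau,1]$. Then $M-f(1)\sim2c^2\mu^2e^2$. By the scalar version of (11), the corrector multiplies the error by

$$1-b(1-M)=\frac{2\pi^2}{aj}+b\big(M-f(1)+\tilde R[f]\big)\sim4c^2\mu^2e^2+\mu\sum_{i=2}^{q-1}c_i\tilde R[\theta^i]e^i,$$

where

$$\tilde R[\theta^i]=1-2Q[\theta^i]\ge1-\frac2{i+1}>0\qquad(i\ge2). \tag{14}$$

This factor is positive and tends to zero, so the estimate applies to all $k$ correctors. Multiplying the estimates gives $\Pi$. $\square$

We can now prove Theorem 2. A wrong sign in the kernel lets one coordinate lag slightly behind the scalar iteration, and Lemma 2 amplifies the lag. The step then runs almost parallel to a face of the ball, and a small further perturbation pushes it through that face.

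**Proof of Theorem 2.** Throughout, $x_0=0$ and $\eta\to0^+$.

*Step 1: a negative moment.* Apply (2) to $y-\eta-y^q$. In the first iteration, $\pi=qQ[\theta^{q-1}]\eta^{q-1}$ and $z_0^{(1)}=\eta/(1-\pi)$, while $y^*=\eta+\eta^q+o(\eta^q)$. Hence

$$y^*-z_0^{(1)}=(\kappa+o(1))\eta^q,\qquad\kappa=qR[\theta^{q-1}]. \tag{15}$$

The function $h(t)=\eta-t+t^q$ is a majorant of every order, with $t^*=y^*$. If $\kappa<0$ for some $q$, then $z_0^{(1)}>t^*$ for small $\eta$, and Lemma 1 applies by (13). We may therefore assume that $R[\theta^i]\ge0$ for all $i$.

*Step 2: a perturbation with the wrong sign.* We claim that there are $q\ge p$ and $H\in C^\infty(\mathbb R)$, vanishing near $0$, such that

$$-1\le H^{(q)}\le0,\qquad R[H']>0,\qquad|H(1)|\le\tfrac12,\qquad|Q[H']|\le\tfrac12. \tag{16}$$

Since $(K_p)$ fails, either $K_p$ takes a negative value on $[0,1]$ or some node is negative. Let $\chi\ge0$ denote a nonzero smooth bump function.

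In the first case, $K_p$ is negative on an open subinterval of $(0,\infty)$, by right continuity. Support $\chi$ there and take

$$q=p,\qquad H(\theta)=-\int\frac{(\theta-\zeta)_+^{q-1}}{(q-1)!}\chi(\zeta)\,d\zeta.$$

Then $R[H']=-\frac1{(p-2)!}\int K_p\chi\,d\zeta>0$.

In the second case, support $\chi$ in $(\min_l\alpha_l,0)$, take an even $q\ge p$, and put

$$H(\theta)=-\int\frac{(\zeta-\theta)_+^{q-1}}{(q-1)!}\chi(\zeta)\,d\zeta.$$

Then $R[H']=-\sum_{\alpha_l<0}\lambda_lH'(\alpha_l)/(2\alpha_l)>0$.

In both cases $H^{(q)}=-\chi$, and scaling $\chi$ down gives (16).

*Step 3: one coordinate lags behind another.* Apply (2) to the system

$$y=\eta+y^q,\qquad w=\eta,\qquad u=\eta+u^q+\eta^qH(w/\eta), \tag{17}$$

with $\Delta$ equal to the left side minus the right side. Let $(y^*,\eta,u^*)$ be its small solution. Let $m_\sigma$ and $e_\sigma$ be the errors of the $y$ and $u$ coordinates of $x_\sigma$.

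The $y$ coordinate follows the scalar iteration of Step 1. The first substep gives $w=\eta$, which never changes again, and $u=(\eta+\eta^qQ[H'])/(1-\pi)$. Since $u^*=\eta+(1+H(1)+o(1))\eta^q$, the error of $u$ at $z_0^{(1)}$ is

$$(\kappa+R[H']+o(1))\eta^q. \tag{18}$$

Each corrector of the first iteration multiplies the error of $y$, or of $u$, by $1-b(1-M)$. Here $b=(1+\pi)/(1-\pi)$, and $M$ is the mean of $qt^{q-1}$ between the coordinate and its root.

- If $q\ge3$, both factors are $(q\tilde R[\theta^{q-1}]+o(1))\eta^{q-1}$, and the constant is positive by (14).
- If $q=2$, then $\pi=\eta$. By (16), $M=2\eta+(2+\vartheta)\eta^2$ with $|\vartheta|\le1+o(1)$. The factor is $(4+\vartheta+o(1))\eta^2$, which lies in $[2\eta^2,6\eta^2]$.

If $\kappa=0$, which is always so for $q=2$, then (15) and (18) give $e_1>0$ and $m_1=o(e_1)$. If $\kappa>0$, then $m_1,e_1>0$ and

$$e_1/m_1\to1+R[H']/\kappa>1.$$

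From $x_1$ onward, $u$ follows the scalar iteration with $\eta'=\eta+\eta^qH(1)$. Since $u^*\sim y^*$, the parameters $\mu$ of the two scalar equations have ratio tending to $1$. When $\kappa>0$, Lemma 2 therefore gives, for each fixed $\sigma\ge1$,

$$\liminf_{\eta\to0}\frac{e_{\sigma+1}}{m_{\sigma+1}}\ge\Big(\liminf_{\eta\to0}\frac{e_\sigma}{m_\sigma}\Big)^3.$$

So for either value of $\kappa$ we can choose a sequence $\eta\to0$ and indices $n=n(\eta)\ge1$ such that

$$e:=e_n>0,\qquad e=o(\eta),\qquad m_n=o(e).$$

All limits below are taken along this sequence. Choose $\varepsilon>0$ with $m_n=o(\varepsilon)$ and $\varepsilon=o(e)$.

*Step 4: a fourth coordinate.* Choose $\beta_1<\alpha_1<\beta_2$ so that $[\beta_1,\beta_2]$ contains neither $0$ nor another node. Put

$$\ell=\beta_2-\beta_1,\qquad g(\theta)=(\theta-\beta_1)_+^{q+1}(\beta_2-\theta)_+^{q+1}.$$

By placing the midpoint of the interval on the appropriate side of $\alpha_1$, we ensure that

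$$\gamma:=-Q[g']=-\frac{\lambda_1g'(\alpha_1)}{2\alpha_1}>0.$$

Define the affine functions

$$X=\frac{(y-y^*)+(u-u^*)}e+1-\beta_1,\qquad Y=\frac{(y-y^*)-(u-u^*)}e-1+\beta_2,$$

and the $C^q$ function $\Psi=(X+Y)_+^{2q+2}-X_+^{q+1}Y_+^{q+1}$. Append to (17) the equation

$$v=\eta+y^q+\varepsilon\Psi.$$

Write the four equations as $x=T(x)$, and let $\Delta(x)=x-T(x)$. The iterates of $y,w,u$ are unchanged. All $J_\sigma,A_\sigma,B_\sigma$ are triangular with diagonal entries $1+o(1)$, so they are invertible. Put

$$\|(y,w,u,v)\|=\max\{|y|,\ |w|+|u-w|,\ |v|\},$$

$$h(t)=\eta-t+t^q+\varepsilon\Big(\ell+\frac{2(t-y^*)}e\Big)_+^{2q+2}.$$

We verify $(E_1)$–$(E_3)$ for the order $q$. By Remark 1, they then hold for the order $p$.

Since $y^*/e\to\infty$, the terms containing $\varepsilon$ vanish near the origin. Hence $\|T(0)\|=\eta=h(0)$, $h'(0)=-1$, and $T^{(i)}(0)=0$ for $1\le i<q$. This gives $(E_2)$.

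For $(E_3)$, consider the three blocks of the norm separately.

- The $q$th derivative of the first component has norm $q!$.
- In the coordinates $w$ and $\bar w=u-w$, the middle block carries the $\ell^1$ norm, and $T$ acts on it as $(\eta,\ (w+\bar w)^q+\eta^qH(w/\eta))$. By (16), the $q$th partial derivatives of the second entry lie in $[q!-1,q!]$. So this block contributes at most $q!$.
- The last component depends only on $(y,u)$, and $\max\{|y|,|u|\}\le\|x\|$. By multilinearity, it suffices to differentiate in the directions $(1,1)$ and $(1,-1)$. These act on $\Psi$ as $(2/e)\partial_X$ and $(2/e)\partial_Y$. By the binomial theorem, every $q$th partial derivative of $X_+^{q+1}Y_+^{q+1}$ lies between $0$ and the corresponding derivative of $(X+Y)_+^{2q+2}$. The resulting values therefore lie in $[q!,h^{(q)}(y)]$.

The formula for $h^{(q)}$ is nondecreasing on $\mathbb R$ and at least $q!$. Thus $\|T^{(q)}(x)\|\le h^{(q)}(\|x\|)$.

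Finally, let $C_0=\ell^{2q+2}+\gamma/2$. Since $\varepsilon=o(e)$,

$$h(y^*+C_0\varepsilon)=\varepsilon\big(-C_0+\ell^{2q+2}+o(1)\big)<0.$$

So $(E_1)$ holds, with

$$t^*<y^*+\varepsilon\big(\ell^{2q+2}+\gamma/2\big). \tag{19}$$

*Step 5: leaving the ball.* Let $s=z_n^{(1)}-x_n$. By (13), the $(y,u)$ components of both $d_n$ and $s$ equal $(0,e)+o(e)$. Hence, at $x_n+\theta d_n$,

$$(X,Y)=(\theta-\beta_1,\ \beta_2-\theta)+o(1).$$

On the limiting line, $\Psi=\ell^{2q+2}-g(\theta)$, and $g(0)=0$. Subtract the first row of $A_ns=-\Delta(x_n)$ from the last. It follows that the coordinates of $z_n^{(1)}$ satisfy

$$v-y=\varepsilon\Big(\Psi(x_n)+Q\big[\Psi'(x_n+\theta d_n)s\big]\Big)=\varepsilon\big(\ell^{2q+2}+\gamma+o(1)\big).$$

They also satisfy $|y-y^*|\le|m_n|=o(\varepsilon)$. By (19), $\|z_n^{(1)}\|\ge v>t^*$ for all sufficiently small $\eta$ in the sequence. Lemma 1 now gives the required example. The last assertion of the theorem follows from this and Theorem 1. $\square$

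**Remark 3.** For $p=2$, the counterexamples satisfy Wang's $L$-average Lipschitz condition on $\Delta'$ [6], with the nondecreasing function $L=h''$. Thus the majorant theorem for Newton's method under that condition extends to none of the methods (2).

## 4. Illustrations

**Example 1.** Consider the family (3). Condition $(K_2)$ never holds, and $(K_p)$ requires $0<\alpha<1$. For such $\alpha$, the kernels are nonnegative on $[\alpha,1]$. For $0\le\zeta\le\alpha$,

$$K_3(\zeta)=\frac{(1-\zeta)^2}2-\frac{\alpha-\zeta}{2\alpha}=\frac\zeta2\Big(\zeta-2+\frac1\alpha\Big).$$

Hence $(K_3)$ holds exactly when $0<\alpha\le1/2$.

For $p\ge4$, the inequality $R[\theta^2]=1/3-\alpha/2\ge0$ requires $\alpha\le2/3$. Conversely,

$$K_4(\zeta)=\frac{(1-\zeta)^3}3-\frac{(\alpha-\zeta)_+^2}{2\alpha}$$

is nonincreasing in $\alpha$, and for $\alpha=2/3$ it equals $\zeta^2(3-4\zeta)/12\ge0$ on $[0,2/3]$. Thus $(K_4)$ holds for $0<\alpha\le2/3$. Theorem 2 and Remark 1 give Table 1.

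**Table 1.** Orders of the majorant principle for the family (3), for every $k\ge0$.

| Parameter | Orders for which the principle holds |
|---|---|
| $0<\alpha\le1/2$ | $p\ge3$ |
| $1/2<\alpha\le2/3$ | $p\ge4$ |
| $\alpha<0$ or $\alpha>2/3$ | none |

The semilocal experiments in [1] use $\alpha=2/3$ and $\alpha=1$. The first is the largest admissible value. The second is inadmissible at every order.

**Example 2.** Let $Q$ have nodes in $[0,1]$, and suppose that its error has the classical form $R[f]=cf^{(r)}(\xi_f)$ for $f\in C^r[0,1]$, where $c\neq0$ is constant and $\xi_f\in[0,1]$.

If $c<0$, then $R[\theta^r]<0$, and the principle fails at every order by Step 1 above.

If $c>0$, then $R$ vanishes on polynomials of degree less than $r$, and $R[f]\ge0$ whenever $f^{(r)}\ge0$. Peano's representation gives $K_{r+1}\ge0$, so $(K_{r+1})$ holds. For $p\le r$, condition $(K_p)$ contradicts (5). Hence the principle holds exactly for $p\ge r+1$. The standard error formulas [13] give Table 2.

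**Table 2.** Least order of the majorant principle for classical rules, for every $k\ge0$.

| Rule | $r$ | Sign of $c$ | Least order |
|---|---|---|---|
| Gauss–Legendre, $n\ge1$ nodes | $2n$ | $+$ | $2n+1$ |
| Radau, $n\ge2$ nodes including $0$ | $2n-1$ | $+$ | $2n$ |
| Lobatto, $n\ge2$ nodes (trapezoid, Simpson, …) | $2n-2$ | $-$ | none |

Every integer $p\ge3$ appears in the last column, although all these methods evaluate only $\Delta$ and $\Delta'$.

**Example 3.** Let $\Delta$ be given by its Taylor series on $S(x_0,1/\gamma)$, where $\eta,\gamma>0$ satisfy

$$\|\Gamma\Delta(x_0)\|\le\eta,\qquad\|\Gamma\Delta^{(i)}(x_0)\|\le i!\,\gamma^{i-1}\quad(i\ge2).$$

The function $h(t)=\eta-t+\gamma t^2/(1-\gamma t)$ satisfies $(E_2)$ and $(E_3)$ for every $p$. It has a zero in $(0,1/\gamma)$ exactly when $\eta\gamma\le3-2\sqrt2$, which is the criterion of Wang and Han for Newton's method [14]. Under this same criterion, the family (3) with $0<\alpha\le2/3$ converges for every $k$, as do the Gauss and Radau methods of Table 2.

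**Example 4.** The discrete Bratu problem in [1] is $\Delta(u)=\Lambda u-C\exp(u)=0$, where $\Lambda$ is the five-point negative Dirichlet Laplacian on the unit square. The discrete maximum principle gives $\|\Lambda^{-1}\|_\infty\le1/8$. For $x_0=0$ and $0<C<8$, we therefore have $\|\Gamma\|_\infty\le1/(8-C)$, and

$$h(t)=\frac{C\exp(t)-8t}{8-C}$$

satisfies $(E_2)$ and $(E_3)$ for every $p$. It has a zero when $C\le8\exp(-1)\approx2.94$. In that range, the family (3) with $0<\alpha\le2/3$ converges from zero on every mesh and for every $k$.

## 5. Conclusions

For the methods (2), derivatives that are never evaluated decide whether the majorant principle holds. The number needed is determined by the signs of the nodes, the moment errors and one Peano kernel, and it is independent of the number of correctors. In the Xiao–Yin family it is three, four, or no finite number, with transitions at $\alpha=1/2$ and $\alpha=2/3$. Among averages of that family it takes every value from three on.

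The necessity theorem concerns all majorants and all norms. Its examples use majorants that grow steeply beyond $t^*$ and, except in Step 1, a polyhedral norm. It does not determine the admissible parameters for one prescribed majorant, such as a quadratic, or for Hilbert spaces alone.
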